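\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{construction}[theorem]{Construction}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{When Is the Generalized Half-Singleton Bound Attained?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Verma, Hollanti and Tajeddine proved that an $[n,k]$ linear code over a field of size $q\ge3$ which list decodes $1\le t\le n-k$ insertions and deletions with list size $L$ satisfies $t\le n-\frac{L+1}{L}k+1$. We show that, for $1\le t<n-k$, equality is possible if and only if $t=1$ or $L=1$. For $t=1$ we construct explicit codes of the optimal dimension $\lfloor Ln/(L+1)\rfloor$ for every $q\ge3$, every $L$ and every $n\ge L+2$. For $L=2$ and $2\le t<n$ we prove that the optimal dimension over sufficiently large fields is $\lfloor(2(n-t)+1)/3\rfloor$. Finally, we show that the single-error bound extends to all binary linear codes with $n-k\ge6L$, while binary counterexamples exist for every redundancy $1\le n-k\le L-2$.
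\end{abstract}

\section{Introduction}
Insertions and deletions (\emph{insdels}) displace the symbols of a word, so that the receiver no longer knows which coordinate a symbol came from. Codes for such errors go back to Levenshtein \cite{lev}, and DNA-based storage has given them a new application \cite{heckel}. We refer to \cite{survey} for a survey.

In the Hamming metric, linear codes meet the Singleton bound at every length and dimension once the field is large enough. Against insdels, linearity has a price, which is measured by the half-Singleton bound and its recent extension to list decoding. This paper asks for which parameters that extension is met exactly.

\subsection{Unique decoding of insdel errors}
Abdel-Ghaffar, Ferreira and Cheng \cite{afc} showed that correcting one deletion limits the rate of a linear code to $1/2$. The \emph{half-Singleton bound} of Cheng, Guruswami, Haeupler and Li \cite{cghl} extends this to $t\le n-2k+1$ for a code correcting $t\ge1$ insdels. Equality requires the all-ones codeword \cite{ji}. Con, Shpilka and Tamo \cite{cst} proved that, for all $n\ge2k$, some $[n,k]$ Reed--Solomon code over a large enough field corrects $n-2k+1$ insdels. Over $\F_2$ and for $k\ge2$, the bound is attained only with $t=1$ \cite{qiu}.

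\subsection{List decoding of insdel errors}
Liu, Tjuawinata and Xing \cite{ltx} analysed the list decodability of random linear codes. Li, Gabrys and Farnoud \cite{lgf} constructed list decodable binary linear codes of rate close to one. For fixed $k$, Li \cite{li} showed that suitable Reed--Solomon codes have lists of size at most $\binom{2k-1}{k+1}$ when only $k+1$ symbols survive.

The work closest to ours is that of Verma, Hollanti and Tajeddine \cite{vht}. For $q\ge3$ and $1\le t\le n-k$ they proved the \emph{generalized half-Singleton bound}
\begin{equation}\label{ghs}
(L+1)k\le L(n-t+1).
\end{equation}
For each $L\ge2$ they attained it with $t=1$ at one length, $n=2(L+1)$, and they asked for codes achieving it in general. They also observed that the case $t=1$ holds for binary codes of Hamming distance at least two, but fails for certain binary codes with a single parity check.

\textbf{Our contributions.} We answer their question on equality in \eqref{ghs} for all $1\le t<n-k$.
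\begin{itemize}
\item If $q\ge3$ and $t,L\ge2$, then \eqref{ghs} is strict in this range, even for codes containing the all-ones vector (Theorem~\ref{strict}). Hence the theorem of \cite{cst} has no exact analogue for any list size $L\ge2$.
\item If $t=1$, then \eqref{ghs} gives the exact optimal dimension for every $q\ge3$, every $L$ and every $n\ge L+2$ (Theorem~\ref{single}). The codes are explicit.
\item If $L=2$ and $2\le t<n$, then the optimal dimension over sufficiently large fields is exactly $\lfloor(2(n-t)+1)/3\rfloor$ (Theorem~\ref{two}).
\item Over $\F_2$, the case $t=1$ of \eqref{ghs} holds with no assumption on the distance once $n-k\ge6L$ (Theorem~\ref{binary}). It fails for every $1\le n-k\le L-2$ (Construction~\ref{counter}). The longest binary counterexample therefore has length $\Theta(L^2)$.
\end{itemize}

\section{Notation and preliminaries}
We write $[a,b]=\{a,\dots,b\}$, $\spn{\cdot}$ for linear span, $e_i$ for the unit vectors and $\one$ for the all-ones vector. The $l$th symbol of a word $c$ is $c(l)$. Deleting position $i$ gives $c^{(i)}$, and deleting positions $i$ and $j$ gives $c^{(i,j)}$. All codes are linear and nonzero.

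\begin{definition}
A code is \emph{$(t,L)$-decodable} if, for every word $y$ of any length, at most $L$ codewords can be turned into $y$ by at most $t$ insertions and deletions.
\end{definition}

This is called $(t/n,L)$-list decodability in \cite{vht}. Puncturing a $(t,L)$-decodable code at $s\le t$ positions gives a $(t-s,L)$-decodable code.

\begin{theorem}[{\cite[Corollaries 8 and 13]{vht}}]\label{known}
Let $q\ge3$ and $1\le t\le n-k$. Every $(t,L)$-decodable $[n,k]$ code $\cC$ over $\F_q$ satisfies \eqref{ghs}, with strict inequality if $\one\notin\cC$.
\end{theorem}

We describe a list by the differences between its members. Let $\cC$ have redundancy $r=n-k$ and parity-check columns $h_1,\dots,h_n\in\F_q^r$. Let $B=\{i: h_i=0\}=\{i:e_i\in\cC\}$, and put
$$P_l=h_1+\dots+h_l,\qquad \Phi(d)=\sum_{l=1}^n d(l)P_l,\qquad U(a,b)=\spn{P_1,\dots,P_{a-1}}+\spn{P_b,\dots,P_n}.$$

\begin{definition}
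A \emph{chain} of length $m$ with break points $i_0\le\dots\le i_m$ in $[1,n]$ is a sequence of nonzero codewords $d_1,\dots,d_m$ such that $d_j$ is supported on $[i_{j-1},i_j]$. It is \emph{closed} if $\Phi(d_1+\dots+d_m)\in U(i_0,i_m)$.
\end{definition}

\begin{lemma}\label{chain}
The following hold over every field.
\begin{enumerate}
\item[(a)] A chain with sum $d$ is closed if and only if some $c\in\cC$ satisfies $c^{(i_0)}=(c+d)^{(i_m)}$.
\item[(b)] For any such $c$, the codewords $c_j=c+d_1+\dots+d_j$, $0\le j\le m$, satisfy $c_j^{(i_j)}=c^{(i_0)}$. They are distinct if every $d_j$ vanishes on $B$.
\item[(c)] A code that is not $(1,L)$-decodable has a closed chain of length $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $a\le b$, the equality $c^{(a)}=(c+d)^{(b)}$ holds exactly when $d$ is supported on $[a,b]$ and
\begin{equation}\label{diff}
c(l+1)-c(l)=d(l)\qquad(a\le l<b).
\end{equation}
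With $c(n+1)=0$, the syndrome of $c$ is $\sum_l(c(l)-c(l+1))P_l$. The differences with $l<a$ or $l\ge b$ can be chosen freely. So \eqref{diff} has a solution in $\cC$ if and only if $\Phi(d)\in U(a,b)$, which proves (a).

The word $d_1+\dots+d_j$ is supported on $[i_0,i_j]$ and agrees with $d$ before $i_j$, so \eqref{diff} gives the first claim of (b). If $d_j$ vanishes on $B$, it has weight at least two. It then has a nonzero symbol before $i_j$, where $d_{j+1},\dots,d_m$ vanish. Thus the $d_j$ are linearly independent and the $c_j$ are distinct.

For (c), take distinct codewords $c_0,\dots,c_L$ within one insdel of $y$. Suppose $y=c_j^{(i_j)}$ with $i_0\le\dots\le i_L$. Then the words $c_j-c_{j-1}$ form a chain, which is closed by (a). Otherwise $c_j=y^{(i_j)}$ with $i_0<\dots<i_L$. Then $c_{j-1}-c_j$ is supported on $[i_{j-1},i_j-1]$, and $c_L^{(i_0)}=c_0^{(i_L-1)}$. These differences form a closed chain with break points $i_0,\dots,i_{L-1},i_L-1$.
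\end{proof}

\section{Strict bound for two or more errors}
We first recast the inductive argument of \cite[Lemma 6]{vht} so that it applies inside an arbitrary subcode. This will let us reserve linear conditions for one more codeword.

\begin{lemma}\label{split}
Let $m\ge1$, and let $D$ be a subcode of $\cC$ supported on $[1,b]\setminus B$ with $\dim D>(m-1)r$. There is a chain of length $m$, with $i_0=1$ and $i_m=b$, whose members vanish on $B$ and whose sum lies in $D$. It can be chosen so that $D$ contains a nonzero word supported on $[i_{m-1},b]$.
\end{lemma}
\begin{proof}
For $m=1$ take any nonzero word of $D$. For $m\ge2$ choose a nonzero $f\in D$ whose first nonzero position $j$ is as large as possible. The words of $D$ vanishing before $j$ are the multiples of $f$. Since $h_j\ne0$, the subspace
$$D'=\Big\{d\in D:\sum_{l<j}d(l)h_l\in\spn{h_j}\Big\}$$
has codimension at most $r-1$ in $D$. For $d\in D'$, let $\pi(d)$ be the unique codeword supported on $[1,j]$ that agrees with $d$ before $j$. The linear map $\pi$ has kernel $\spn f$, so $\dim\pi(D')>(m-2)r$. By induction some $\pi(d)$ is the sum of a chain of length $m-1$ on $[1,j]$. Replacing $d$ by $d+f$ if necessary, we may append $d_m=d-\pi(d)\ne0$.
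\end{proof}

Next we exclude codewords of weight one from extremal codes, by sharpening the count in \cite[Theorem 7]{vht}.

\begin{lemma}\label{weightone}
Let $q\ge3$ and $r\ge2$. A $(1,L)$-decodable $[(L+1)r,Lr]$ code has $B=\emptyset$.
\end{lemma}
\begin{proof}
Suppose $B\ne\emptyset$. The multiples of the $e_z$, $z\in B$, all delete to the zero word, so $m=L-2|B|\ge1$. Let $D$ consist of the codewords $d$ with $\Phi(d)=0$ such that $d(z)=0$ and $\sum_{l<z}d(l)h_l=0$ for all $z\in B$. Then
$$\dim D\ge Lr-r-|B|(r+1)>(m-1)r.$$
Lemmas~\ref{split} and~\ref{chain} give a chain with sum $d\in D$ and $m+1$ distinct codewords deleting to a word $y=c^{(1)}$. All of them agree with $c$ on $B$. For $z\in B$, setting the symbols of $d$ to zero from position $z$ onwards gives a codeword $d'$. By \eqref{diff}, $(c+d'+\lambda e_z)^{(z)}=y$ for every $\lambda$. The choices $\lambda\ne0$ give at least $2|B|$ further codewords, for a total of at least $L+1$.
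\end{proof}

With two deletions, a received word can sit in a codeword at a shift of zero, one or two. We now obtain $L$ codewords from the first two shifts and another from the third.

\begin{lemma}\label{core}
Let $q\ge3$, $L\ge2$ and $\rho\ge1$. An $[(L+1)\rho+1,L\rho]$ code $\cC$ of Hamming distance at least three is not $(2,L)$-decodable.
\end{lemma}
\begin{proof}
Suppose it is, and let $n=(L+1)\rho+1$. By Theorem~\ref{known}, the codes punctured at $1$ and at $n$ both contain the all-ones vector. The two preimages differ in at most two positions, so they coincide and $\one\in\cC$. Hence a codeword that is constant on $n-2$ positions is constant.

We claim that, for some $b\in\{n-2,n-1\}$,
\begin{equation}\label{choice}
\text{every $c\in\cC$ with $c^{(1,2)}=c^{(b,n)}$ is constant.}
\end{equation}
For $b=n-1$ the equality says that $c$ has period two. If \eqref{choice} fails for this $b$, then $\cC$ contains all words of period two. For $b=n-2$ the equality says that $c$ has period two on $[1,n-1]$ and $c(n)=c(n-1)$. Such a $c$ differs from a codeword of period two in at most one position. It therefore has period two, and so is constant. This proves the claim.

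Fix this $b$. Let $S$ be the space of all $y\in\F_q^{n-2}$ for which there are codewords $u_y,v_y,w_y$ with
$$y=u_y^{(1,n)}=v_y^{(b,n)}=w_y^{(1,2)}.$$
These codewords are unique and depend linearly on $y$, and
$$\dim S\ge3L\rho-2(n-2)=(L-2)\rho+2.$$
Let $\cC'$ be $\cC$ punctured at $n$. It has redundancy $\rho$ and no word of weight one. The word $d_y=(v_y-u_y)^{(n)}\in\cC'$ is supported on $[1,b]$. If $d_y=0$, then $u_y$ is constant on $[1,b]$, so $y$ is constant. Conversely, a constant $y$ has $d_y=0$. Thus $D=\{d_y:y\in S\}$ has dimension greater than $(L-2)\rho$.

Apply Lemma~\ref{split} in $\cC'$ with $m=L-1$, and put $j=i_{m-1}$. We obtain a chain $d_1,\dots,d_m$ with sum $d_{y_0}$ and a nonzero word $f=d_{y_1}$ supported on $[j,b]$. By \eqref{diff}, $y_1$ is constant on $[1,j-1]$. It is not constant altogether, so $y_1(p)\ne y_1(p+1)$ for some $p$ with $\max(1,j-1)\le p\le n-3$. Since $q\ge3$, we can choose $\lambda$ such that $y=y_0+\lambda y_1$ satisfies both
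$$d_m+\lambda f\ne0\qquad\text{and}\qquad y(p)\ne y(p+1).$$

Now $d_1,\dots,d_{m-1},d_m+\lambda f$ is a chain with sum $d_y$. Apply Lemma~\ref{chain}(b) to $u_y^{(n)}$ and lift to $\cC$. This gives $L$ distinct codewords containing $y$ as a subsequence. The last is $v_y$, which differs from $w_y$ by \eqref{choice}. The others agree with $u_y$ on $[j+1,n-1]$, so they have the symbol $y(p+1)$ in position $p+2$, where $w_y$ has $y(p)$. Thus $w_y$ is an $(L+1)$st codeword containing $y$, a contradiction.
\end{proof}

\begin{theorem}\label{strict}
Let $q\ge3$, $L\ge2$ and $2\le t<n-k$. Every $(t,L)$-decodable $[n,k]$ code over $\F_q$ satisfies
$$t<n-\frac{L+1}{L}k+1.$$
\end{theorem}
\begin{proof}
By Theorem~\ref{known} we need only exclude equality. After puncturing $t-2$ positions outside an information set, we may assume $t=2$. Equality then means $n=(L+1)\rho+1$ and $k=L\rho$, where $\rho=n-k-1\ge2$. By Lemma~\ref{core} there is a codeword of weight one or two. If $B\ne\emptyset$, puncture any position outside $B$. Otherwise puncture a position in the support of a word of weight two. In both cases we get a $(1,L)$-decodable $[(L+1)\rho,L\rho]$ code with a word of weight one, contrary to Lemma~\ref{weightone}.
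\end{proof}

\section{The binary case}
Over $\F_2$, a position $z\in B$ contributes only one extra codeword to a list. This is too little to pay for the linear conditions imposed in Lemma~\ref{weightone}. We instead grow a chain outwards from $z$ in both directions.

\begin{theorem}\label{binary}
Let $\cC$ be a binary $(1,L)$-decodable $[n,k]$ code. If $n-k\ge6L$, or if $n>6L(L+1)$, then $\frac kn\le\frac L{L+1}$.
\end{theorem}
\begin{proof}
Suppose $n>(L+1)r$, where $r=n-k$. Under the second hypothesis we may pass to a subcode of redundancy $\max(r,6L)$, so assume $r\ge6L$. The list of the zero word shows that $|B|\le L-1$. If $B=\emptyset$, apply Lemma~\ref{split} to $\cC\cap\ker\Phi$, which has dimension at least $n-2r>(L-1)r$. Lemma~\ref{chain} then gives a list of size $L+1$. So let $L\ge2$ and fix $z\in B$.

It suffices to find a closed chain of length $L-1$ that vanishes on $B$ and has $z$ as a break point. Indeed, Lemma~\ref{chain} then gives $L$ codewords that agree at $z$ and delete to one word. One of them does so at position $z$, and adding $e_z$ to it gives an $(L+1)$st.

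\emph{Setup.} Choose exactly $(L+1)r-L+2$ positions outside $B$. From now on we count only these positions, and all codewords that we choose are supported on them. Label the two sides of $z$ so that they contain $\ell_1\ge\ell_2$ of these positions. We will write
$$\ell_i=m_ir+1+s_i,\qquad m_1,m_2\ge0,\qquad m_1+m_2=L-1,$$
so that $s_1+s_2=2r-L$. If $\ell_2\le L$, take $m_2=0$, which gives $s_1\ge r$. Otherwise choose $m_2\ge0$ with $L\le s_2<r+L$. Then $m_2<(L+1)/2$, so $m_1\ge0$, and $s_1>r-2L\ge L$.

On side $i$ we lay $m_i$ intervals outwards from $z$, with consecutive intervals sharing an endpoint. The side is \emph{complete} when all of them are laid. An interval of $r+1+x$ positions has \emph{cost} $x\ge0$. If $x_i$ is the total cost so far on side $i$, we call $s_i-x_i$ its \emph{reserve}. The intervals fit as long as the reserve is nonnegative. We maintain a subspace $X\subseteq\F_2^r$ of dimension $x_1+x_2$, initially zero, with the following property.
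\begin{itemize}
\item[$(*)$] Every vector of $X$ equals $\sum_I\Phi(d_I)$ for some nonzero codewords $d_I$, one supported on each interval $I$ laid so far.
\end{itemize}
Once $L-1$ intervals are laid, $(*)$ applied to the zero vector gives the required chain. Here the innermost intervals are extended to $z$, and on a side without intervals the outer break point is $z$.

\emph{Single steps.} The next $r+1+x$ positions on a side support a subcode of dimension at least $x+1$. Choose nested such subcodes $D(0)\subset D(1)\subset\cdots$ with $\dim D(x)=x+1$. Take the least $x$ for which $\Phi:D(x)\to\F_2^r/X$ is not injective, so that $x\le r-\dim X$. Lay this interval and replace $X$ by $X+\Phi(D(x))$. The dimension grows by $x$. Property $(*)$ persists because every coset of the kernel contains a nonzero word. Hence single steps complete any side whose reserve is at least $r-\dim X$.

\emph{Claim.} If side $i$ is complete and the other side $i'$ has reserve $u\ge L$, then the required chain exists.

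We may assume that side $i'$ is incomplete. Let $E$ consist of $s_i-x_i$ positions beyond the outer break point on side $i$. Let $U_i$ be the summand of $U(a,b)$ belonging to that side. It contains $h_l$ for $l\in E$, and it contains $\Phi(d)$ for every $d$ supported on $E$.

Suppose a nonzero codeword $d$ supported on $E$ has $\Phi(d)\in X$. Lay one additional interval on side $i$, covering $E$. Then $(*)$ holds with the same $X$. Side $i'$ now needs one interval fewer, which adds $r$ to its reserve, so it can be completed.

Otherwise, let $\rho$ be the rank of $\{h_l:l\in E\}$. The codewords supported on $E$ form a space of dimension $|E|-\rho$, on which $\Phi$ is injective modulo $X$. Therefore
$$\dim(X+U_i)\ge\max(\rho,\ \dim X+|E|-\rho)\ge\frac{s_i+x_{i'}}2=\frac{2r-L-u}{2}\ge r-u.$$
We complete side $i'$ by single steps starting from $X+U_i$. Property $(*)$ now holds modulo $U_i$, which suffices for the chain to be closed. This proves the claim.

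If $\ell_2\le L$, single steps on side $1$ finish the proof. Otherwise $s_1,s_2\ge L$. If some $s_i\ge r$, we complete that side and apply the claim. There remains the case $s_1,s_2<r$, in which $s_1,s_2>r-L$.

\emph{Double steps.} While both sides are incomplete and $x_1,x_2<L$, do the following. Take the nested subcodes $D_1,D_2$ for the next intervals on the two sides. Starting from zero, enlarge them alternately, one dimension at a time. Let $K$ be the kernel of the map $D_1\oplus D_2\to\F_2^r/X$ induced by $\Phi$. Stop as soon as $K$ meets a summand nontrivially or $\dim K=2$. This happens by the time $\dim D_1+\dim D_2=r+2$, so both intervals have cost at most $\lceil r/2\rceil$.

If $K$ meets $D_i$ nontrivially, make a single step on side $i$. Otherwise $K$ has four elements and projects injectively to both summands. Each coset of $K$ then contains a pair with both entries nonzero. We lay both intervals and add $\Phi(D_1)+\Phi(D_2)$ to $X$. This preserves $(*)$ and the equality $\dim X=x_1+x_2$.

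Throughout, $x_i\le L-1+\lceil r/2\rceil$. As $r\ge6L$, both reserves stay at least $L$. If the process ends with a complete side, the claim applies. Otherwise $x_{i'}\ge L$ for one side $i'$. The other side $i$ then has reserve $s_i-x_i>r-L-x_i\ge r-\dim X$. We complete it by single steps and apply the claim.
\end{proof}

The hypotheses of Theorem~\ref{binary} are optimal up to constant factors. The following codes show this. The case $r=1$ is the example of \cite[Remark 9]{vht}.

\begin{construction}\label{counter}
Let $1\le r\le L-2$. The binary code with parity-check matrix
$$[\,I_r\mid0\mid I_r\mid0\mid\cdots\mid0\mid I_r\,],$$
consisting of $L$ identity blocks separated by single zero columns, is $(1,L)$-decodable. Its length is $L(r+1)-1>(L+1)r$, so its rate exceeds $\frac L{L+1}$.
\end{construction}
\begin{proof}
No nonzero codeword is supported within one block. A list of size $L+1$ after an insertion would give $L$ nonzero codewords on disjoint intervals, as in the proof of Lemma~\ref{chain}(c). Each interval would contain a zero column, but there are only $L-1$ of these.

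Now let $y$ arise from a deletion. For each block, at most one codeword deletes to $y$ at a position of that block. Any other codeword $c$ in the list deletes to $y$ at a zero column $z$, and $c(z)$ differs from both its neighbours. There is at most one such $c$ for each $z$. When it exists, $c+e_z$ deletes to $y$ at both $z-1$ and $z+1$, so the two adjacent blocks yield the same codeword. If there are $s$ such columns $z$, the list thus has size at most $(L-s)+s$.
\end{proof}

\section{Optimal constructions}
At rate $\frac L{L+1}$, the linear system $c_0^{(i_0)}=\dots=c_L^{(i_L)}$ has a solution space of dimension at least $L$ for every choice of positions. For $L\ge2$ nonconstant solutions are therefore unavoidable, and each of them must repeat a codeword. We arrange this by making $\Phi$ vanish on all but $r$ of the generators.

\begin{construction}\label{main}
Let $q\ge3$, $\theta\in\F_q\setminus\{0,1\}$, $L\ge1$ and $r\ge2$. Put $n=(L+1)r$ and $k=Lr$. For $0\le j\le k$ define
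$$(\alpha_j,\beta_j,\gamma_j)=\begin{cases}(0,0,1)&j=0,\\(1,1,-1)&1\le j<r\text{ and }r-j\text{ even},\\(1,0,0)&j=k,\\(\theta,0,1-\theta)&\text{otherwise.}\end{cases}$$
The words
$$g_j=\gamma_{j-1}e_j+\beta_je_{j+1}+(\alpha_j-\alpha_{j-1})(e_{j+1}+\dots+e_{j+r-1})+\alpha_je_{j+r}\qquad(1\le j\le k)$$
generate a $(1,L)$-decodable $[n,k]$ code.
\end{construction}
\begin{proof}
The first and last nonzero positions of $g_j$ are $j$ and $j+r$. So the $g_j$ are independent, and the codewords supported on $[a,b]$ are spanned by the $g_j$ with $a\le j\le b-r$.

\emph{Parity checks.} Let $P_0=0$, let $P_1,\dots,P_r$ be a basis of $\F_q^r$, and define $P_{r+1},\dots,P_n$ by
\begin{equation}\label{rec}
\alpha_jP_{j+r}+\beta_jP_{j+1}+\gamma_jP_j=0\qquad(1\le j\le k).
\end{equation}
This relation also holds for $j=0$, and it gives $P_n=0$. Put $h_l=P_l-P_{l-1}$. Since each triple sums to one, $\sum_lg_j(l)h_l$ is the left side of relation $j$ minus that of relation $j-1$. Hence the $h_l$, which have rank $r$, are parity-check columns for the code.

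For $r-1\le j<k$ we have $P_{j+r}=\tau P_j$, where $\tau=(\theta-1)/\theta\ne0$. Thus $P_{k+s}=\tau^{L-1}P_{r+s}$ for $0\le s<r$. The relations with $1\le j<r$ are triangular, because $\alpha_j\gamma_j\ne0$ and $\beta_{r-1}=0$. It follows that
\begin{equation}\label{flag}
\spn{P_{k+s},\dots,P_{n-1}}=\spn{P_{r+s},\dots,P_{2r-1}}=\spn{P_s,\dots,P_{r-1}}\qquad(1\le s<r).
\end{equation}

\emph{The map $\Phi$.} Put $R_j=P_{j+1}+\dots+P_{j+r-1}$. By \eqref{rec},
$$\phi_j:=\Phi(g_j)=(\alpha_j-\alpha_{j-1})R_j-(\gamma_j-\gamma_{j-1})P_j.$$
In particular $\phi_j=0$ for $r\le j<k$. For $1\le j<r$, relation \eqref{rec} also gives
\begin{equation}\label{Q}
Q_j:=\alpha_jR_j-\gamma_jP_j=\alpha_jR_{j+1}+(\alpha_j+\beta_j)P_{j+1}.
\end{equation}
In this range $\alpha_j\ne\alpha_{j-1}$. Moreover $\alpha_j\gamma_{j-1}-\alpha_{j-1}\gamma_j$ equals $\alpha_1\ne0$ for $j=1$ and $\pm1$ otherwise. Therefore
\begin{equation}\label{plane}
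\spn{Q_j,\phi_j}=\spn{R_j,P_j}\qquad(1\le j<r).
\end{equation}
Finally, $\phi_k=(1-\theta)(R_k+P_k)$ is a nonzero multiple of $Q_{r-1}=\theta(R_r+P_r)$.

\emph{Two families of bases.} We claim that each of the following lists of $r$ vectors is a basis of $\F_q^r$:
\begin{align}
&P_1,\dots,P_{a-1},\ \phi_a,\dots,\phi_s,\ P_s,\dots,P_{r-1}&&(1\le a\le s<r),\label{b1}\\
&P_1,\dots,P_{a-1},\ \phi_a,\dots,\phi_{r-1},\ \phi_k&&(1\le a\le r).\label{b2}
\end{align}
The span $W$ of \eqref{b1} contains $P_s$ and $\phi_s$, hence $R_s$. If $a\le j<s$ and $W$ contains $P_{j+1}$ and $R_{j+1}$, then it contains $P_j$ and $R_j$ by \eqref{Q} and \eqref{plane}. So $W$ contains $P_1,\dots,P_{r-1}$. Modulo these vectors $R_s\equiv P_r$ by \eqref{flag}, and thus $W=\F_q^r$.

For $a<r$, the span of \eqref{b2} contains $Q_{r-1}$ and $\phi_{r-1}$, hence $P_{r-1}$. It therefore contains the basis \eqref{b1} with $s=r-1$. For $a=r$, note that $Q_{r-1}\equiv\theta P_r$ modulo $P_1,\dots,P_{r-1}$. This proves the claim.

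\emph{Decodability.} By Lemma~\ref{chain}(c) it suffices to rule out a closed chain $d_1,\dots,d_L$. Its break points differ by at least $r$, so the numbers $s_j=i_j-jr$ satisfy
$$1\le s_0\le s_1\le\dots\le s_L\le r.$$
Put $a=s_0$ and $s=s_1$. Then $d_1\in\spn{g_a,\dots,g_s}$, while $d_2,\dots,d_L$ involve only generators $g_l$ with $l>r$. The generator $g_k$ can occur only in $d_L$, and only if $i_L=n$.

Suppose $i_L<n$. Then $s<r$, $i_L\ge k+s$, and $\Phi(d_j)=0$ for $j\ge2$. Closedness and \eqref{flag} give
$$\Phi(d_1)\in\spn{P_1,\dots,P_{a-1},P_s,\dots,P_{r-1}}.$$
Since \eqref{b1} is a basis, $d_1=0$, a contradiction.

Suppose $i_L=n$, so that $U(i_0,i_L)=\spn{P_1,\dots,P_{a-1}}$. Since \eqref{b2} is a basis, none of $g_a,\dots,g_{r-1}$ occurs in $d_1$, and $g_k$ does not occur in $d_L$. For $L=1$ this already gives $d_1=0$. For $L\ge2$, the condition $d_1\ne0$ forces $s=r$. Then $s_{L-1}=r$ and $i_{L-1}=k$. So $d_L$ is a multiple of $g_k$ and must be zero, a contradiction.
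\end{proof}

\begin{remark}
For $r=2$ and $\theta=1/\alpha$, this is the code of \cite[Construction 14]{vht}. The alternating triples first appear when $r\ge3$.
\end{remark}

\begin{theorem}\label{single}
Let $q\ge3$, $L\ge1$ and $n\ge L+2$. The largest dimension of a $(1,L)$-decodable linear code of length $n$ over $\F_q$ is $\lfloor Ln/(L+1)\rfloor$.
\end{theorem}
\begin{proof}
The full space is not $(1,L)$-decodable, since all its unit vectors delete to the zero word. So the upper bound follows from Theorem~\ref{known}. Take Construction~\ref{main} with $r=\lceil n/(L+1)\rceil\ge2$ and shorten it on its last $(L+1)r-n$ positions. Appending zeros carries a list of the shortened code into a list of the original code. The shortened code has dimension at least $n-r=\lfloor Ln/(L+1)\rfloor$.
\end{proof}

\begin{corollary}[Equality in the generalized half-Singleton bound]
Let $1\le t<n-k$ and $t=n-\frac{L+1}Lk+1$. A $(t,L)$-decodable $[n,k]$ code exists over some field of size $q\ge3$ if and only if $t=1$ or $L=1$.
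\end{corollary}
\begin{proof}
Necessity is Theorem~\ref{strict}. For $t=1$ use Construction~\ref{main}, and for $L=1$ use the Reed--Solomon codes of \cite{cst}.
\end{proof}

We finish by showing that the strict bound is exact for $L=2$. As in \cite{cghl}, we choose a random generator matrix and separate cases according to the linear relations among the messages. To avoid any additive loss, we put $\one$ in the code and count lists up to affine maps of the alphabet.

\begin{theorem}\label{two}
Let $2\le t<n$. Every $(t,2)$-decodable $[n,k]$ code over a field of size $q\ge3$ satisfies
$$k\le\left\lfloor\frac{2(n-t)+1}{3}\right\rfloor.$$
Equality is attained over every finite field that is sufficiently large in terms of $n$.
\end{theorem}
\begin{proof}
The $q\ge3$ multiples of a nonzero codeword of weight at most $t$ would share the subsequence $0^{n-t}$. So the Hamming distance exceeds $t$, and $t\le n-k$. Theorem~\ref{known} gives $3k\le2(n-t)+2$. Puncturing $t-2$ positions and applying Lemma~\ref{core} excludes equality.

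For existence, put $N=n-t$ and $k=\lfloor(2N+1)/3\rfloor$. The repetition code handles $k=1$, so let $k\ge2$, which implies $N\ge k+1$. Let $G$ be a $k\times n$ matrix with first row $\one$ and all other entries independent and uniform. Implied constants below depend only on $n$. With probability $1-O(1/q)$, all maximal minors of $G$ are nonzero, that is, the code is MDS. For a message $x_j\in\F_q^k$, write $c_j=x_jG$ and let $\bar x_j$ be its last $k-1$ entries.

Call a pair of distinct messages \emph{bad} if $\bar x_1\ne0$, $\bar x_2\in\spn{\bar x_1}$, and $c_1,c_2$ have a common subsequence of length $N$. Call a triple \emph{bad} if $\bar x_1,\bar x_2,\bar x_3$ are pairwise independent and $c_1,c_2,c_3$ are within $t$ insdels of one word. Two words in the same list have a common subsequence of length $N$, which distinct constant words do not. So a code without bad pairs or triples is $(t,2)$-decodable.

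The $q(q-1)$ maps $x\mapsto\lambda x+\mu e_1$ with $\lambda\ne0$ act freely on bad pairs and on bad triples. By Markov's inequality, it suffices to show that the expected number of bad pairs and triples, counted only when the code is MDS, is $O(q)$.

\emph{Pairs.} Here $c_1$ is uniform and $c_2=\lambda c_1+\mu\one$ with $(\lambda,\mu)\ne(1,0)$. Fix the positions of the common subsequence. This gives $N$ equations $c_1(a_s)=\lambda c_1(b_s)+\mu$, with $a_s$ and $b_s$ strictly increasing. If $\lambda=0$, they are independent. If $\lambda\ne0$, each equation either is unsatisfiable or involves the new variable $c_1(\max(a_s,b_s))$. So they hold with probability at most $q^{-N}$, and pairs contribute $O(q^{k+2-N})=O(q)$.

\emph{Triples.} Let the received word $y$ have length $M\le2n$. Each $c_j$ shares with it a subsequence of length $N'=\lceil(N+M)/2\rceil\le M$. Put $\iota=M-N'\ge0$, so that $3N'-M\ge2N+\iota$. Fix $M$ and the three order-preserving matchings of size $N'$. There are $O(1)$ such patterns. If the $\bar x_j$ are independent, a union bound over $y$ shows that the pattern occurs with probability at most $q^{M-3N'}\le q^{-2N}$.

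Otherwise the messages satisfy a relation $\lambda_1x_1+\lambda_2x_2+\lambda_3x_3=\mu e_1$ with all $\lambda_j\ne0$. The vectors $(c_1(l),c_2(l),c_3(l))$ are then independent and uniform on an affine plane. Let $T$ be the number of positions $l$ that are matched in all three codewords. Each of them imposes an equation
\begin{equation}\label{triple}
\lambda_1y(p_1)+\lambda_2y(p_2)+\lambda_3y(p_3)=\mu,
\end{equation}
where every $p_j$ increases strictly with $l$. A word $y$ satisfying these equations fits the pattern with probability $q^{T-3N'}$, and no other word can fit it. If the left sides have rank $T-\Delta$, the pattern therefore has probability at most
$$q^{M-3N'+\Delta}\le q^{\Delta-\iota-2N}.$$
For this pattern, the independent triples and those with $\Delta=0$ together contribute at most $q^{3k-2N}\le q$.

Let $\Delta>0$. Call an equation \eqref{triple} \emph{degenerate} if the total coefficient of $y(\max_jp_j)$ is zero. The other equations are independent, so at least $\Delta$ are degenerate. We show that the pattern can occur in an MDS code only if $\Delta\le k-1+\iota$, and only for $O(q)$ relations up to scaling. Put $\sigma=\lambda_1+\lambda_2+\lambda_3$.

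If $\sigma=0$, no two of the $\lambda_j$ cancel, so a degenerate equation has $p_1=p_2=p_3$. It forces $\mu=0$, leaving $O(q)$ relations. It also gives a zero of the nonzero codeword $c_1-c_2$, so $\Delta\le k-1$.

If $\sigma\ne0$, then in a degenerate equation two of the $\lambda_j$ cancel, and the equation reads $y(\min_jp_j)=\mu/\sigma$. These minima are distinct, so the nonconstant codeword $c_1$ takes the value $\mu/\sigma$ at least $\Delta-\iota$ times. Hence $\Delta\le k-1+\iota$. Up to order and scaling, $(\lambda_1,\lambda_2,\lambda_3)=(1,-1,\sigma)$. The minor of \eqref{triple} on the $T$ variables $y(p_3)$ is a monic polynomial of degree $T$ in $\sigma$, determined by the pattern. It must vanish, so there are $O(1)$ choices of $\sigma$ and again $O(q)$ relations.

A triple is determined by $x_1$, $x_2$ and its relation. So the triples with $\Delta>0$ contribute $O(q^{2k+1}\cdot q^{k-1-2N})=O(q)$, as required.
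\end{proof}

\section{Conclusion}
For $q\ge3$ and $1\le t<n-k$, we determined which parameters allow equality in the generalized half-Singleton bound. We found the exact optimal dimension for one error when $q\ge3$ and $n\ge L+2$, and for list size two and $t\ge2$ over large fields. We also showed that, for each $L$, only finitely many binary codes violate the single-error bound.

We have not determined the exact dimension for $t\ge2$ and $L\ge3$, and we do not claim that Theorem~\ref{strict} is tight there. Over $\F_2$, two questions remain. Can $6L$ in Theorem~\ref{binary} be lowered to $L-1$? For $L\ge2$, do long binary codes attain the rate $\frac L{L+1}$ exactly?

\section*{AI usage}
This manuscript, including its proofs, was produced by an AI system. None of the results relies on a computer calculation.

\end{document}
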